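\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Safe Learning of the Entire Region of Attraction\\ with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback controller can only be trusted inside its region of attraction (ROA). When the dynamics are partly unknown, this region must be learned from experiments that are themselves confined to it. Existing guarantees for this task stop at a level set of a prescribed Lyapunov function, and they rely on a model that is accurate at every single state. In this paper, we remove both restrictions. Our algorithm uses no Lyapunov function. With high probability, it measures only inside the true ROA and certifies every state whose recovery is robust to disturbances of size~$\eps$. These states exhaust the ROA as $\eps\to0$. If the model error lies in the function space of a Mat\'ern kernel of smoothness $\nu>1$ in $q$ dimensions, the algorithm needs $\tilde O(\eps^{-2-q/\nu})$ measurements. It needs only $\tilde O(\eps^{-2-(q-1)/(\nu+1/2)})$ if $q\ge2$ and the equilibria are nondegenerate, which is less than the worst-case cost of verifying a Lyapunov inequality. We show that both exponents are minimax optimal, even among algorithms that ignore safety.
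\end{abstract}

\section{Introduction}

Before a controller is deployed, one would like to know from which states it brings the system back to its operating point. These states form the region of attraction (ROA). A nominal model cannot settle the question, because a small model error can turn a converging trajectory into one that never returns. Experiments reveal such errors, but an experiment outside the ROA may cause the very failure that the analysis is meant to prevent.

In this paper, we ask how much of the ROA can be learned by experimenting only inside it, and how many experiments this takes. We show that all of it can be learned. For Mat\'ern kernels, we determine the minimax number of experiments up to logarithmic factors.

\textit{Related work:}
The problem was posed by Berkenkamp, Moriconi, Schoellig, and Krause~\cite{B16}, who describe the model error by a Gaussian process (GP) and fix a Lyapunov function~$V$. Their Theorem~1 states that the level sets of~$V$ certified by the GP are safe. Their Theorem~2, which builds on~\cite{Sui}, states that the largest level set attainable at accuracy~$\eps$ is found after $n$ measurements once
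\begin{equation}\label{eq:old}
n/(\beta_n\gamma_n)\ \gtrsim\ N_{\rm grid}/\eps^2 .
\end{equation}
Here $\gamma_n$ is the information capacity of the kernel, $\beta_n\gtrsim\gamma_n$ scales the confidence intervals, and $N_{\rm grid}$ counts the safely reachable grid points. The result was extended to policy optimization in~\cite{B17}, again for a given~$V$. The methods in~\cite{Richards,Devonport} adapt~$V$ to the system, but to our knowledge they have no finite-sample guarantee of reaching the true ROA. Without a safety constraint on the data, stability certificates are built from noisy samples in~\cite{Giesl} and from trajectories in~\cite{Siegelmann}.

In the wider area of safe exploration, Prajapat et al.~\cite{P24} removed the factor $N_{\rm grid}$ for an unknown constraint and known dynamics. Unknown dynamics are treated over a finite horizon in~\cite{P25,Vignola}. These results rest on pointwise confidence intervals and need at least $\gamma_n^2=o(n)$. For Mat\'ern kernels, a gap between the upper and lower bounds is noted in~\cite{P25}.

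Several of our tools come from other areas. Robust ROAs and their approximation by cells are classical~\cite{Camilli,Gruene}. Koltchinskii, Sakhanenko, and Cai~\cite{KSC} showed that an integral curve of a noisy vector field can be estimated faster than the field itself; see~\cite{Chang} for active designs. Those results concern a given curve over a finite time and have no safety constraint. We select design points by determinant doubling, as in~\cite{APS,Yin}. We control the effect of a rough error field with the dyadic argument of Davie~\cite{Davie} and Catellier and Gubinelli~\cite{CG}. Our lower bound adapts the hidden-bump construction of~\cite{Scarlett}.

\textit{Our contribution:}
We strengthen the guarantee of~\cite{B16} in three ways. First, we replace the level set by the whole $\eps$-robust ROA. This holds for any kernel, with no dependence on a grid size or on the time that trajectories take to converge (Theorem~\ref{thm:gp}). Second, for Mat\'ern kernels we construct an estimator whose errors cancel along trajectories, although safety forces it to choose measurements adaptively. Its cost is an explicit integral that decreases with the speed of the system (Theorem~\ref{thm:main}, our main result). For $q\ge2$ and nondegenerate equilibria, the cost is polynomially smaller than~\eqref{eq:old} would give even with $N_{\rm grid}=\beta_n=1$. Third, we prove lower bounds that match up to logarithmic factors (Theorem~\ref{thm:lower}).

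\section{Problem Statement}\label{sec:problem}

As in~\cite{B16}, a control policy is fixed and the closed-loop system is
\begin{equation}\label{eq:ode}
\dot x=F(x)=\underbrace{f(x)}_{\text{known}}+\underbrace{g(x)}_{\text{unknown}},\qquad x\in\R^q .
\end{equation}
The admissible states form a bounded open set~$\cX$, scaled so that $\cX\subseteq(-1,1)^q$. With $\phi_t$ the flow of~\eqref{eq:ode}, the ROA is
\[
\cR=\{x \mid \phi_t(x)\in\cX\text{ for all }t\ge0,\text{ and }\phi_t(x)\to0\text{ as }t\to\infty\}.
\]
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and
\[
A^{+r}=\{x\mid\dist(x,A)\le r\},\qquad A^{-r}=\{x\mid\dist(x,\R^q\setminus A)>r\}.
\]

\begin{assumption}\label{as:rkhs}
Each component $g_j$ has norm $\|g_j\|_k\le B_g$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel~$k$ on~$\R^q$ with $k(x,x)\le1$.
\end{assumption}
\begin{assumption}\label{as:lip}
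The functions $f$, $g$, and $F$ are $L$-Lipschitz for some $L\ge1$, and $f(0)=g(0)=0$.
\end{assumption}
\begin{assumption}\label{as:seed}
A set $\cS_0\subseteq\cR$ that contains a neighborhood of the origin is given.
\end{assumption}
\begin{assumption}\label{as:noise}
A measurement at a chosen state~$x$ returns $g(x)+\omega$. Given the past, each component of~$\omega$ is $\sigma$-sub-Gaussian; that is, $\mathbb E[e^{\lambda\omega_j}\mid\text{past}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{assumption}

The kernel and the constants are known. This is the setting of~\cite{B16}, without the Lyapunov function and with a larger class of noise. Defining the functions on all of~$\R^q$ is only a convenience: Lipschitz functions and RKHS functions can be extended, and Theorem~\ref{thm:gp} uses Assumption~\ref{as:rkhs} only on~$\cX$.

Noisy data cannot determine~$\cR$ exactly, so we need a margin. An \emph{$\eps$-trajectory} is a locally absolutely continuous curve $y\colon[0,\infty)\to\R^q$ with $|\dot y-F(y)|\le\eps$ almost everywhere. Let $\cK(t)$ be the set of states~$x$ such that every $\eps$-trajectory from~$x$ satisfies $y(s)\in\cS_0^{-\eps}$ and $y([0,s])\subseteq\cX^{-\eps}$ for some $s\le t$. The \emph{$\eps$-robust ROA} is
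\[
\cR_\eps=\bigcup_{t\ge0}\cK(t).
\]
Our goal is to return a set~$\cS$ with $\cR_\eps\subseteq\cS\subseteq\cR$, while measuring only in~$\cR$.

\begin{lemma}\label{lem:baseline}
(i) We have $\cR_\eps\subseteq\cR$, and every compact subset of~$\cR$ lies in~$\cR_\eps$ for all small~$\eps$.
(ii) Let $V\in C^1(\R^q)$, and suppose that $\cV(c)=\{x\mid V(x)\le c\}$ lies in~$\cX^{-\eps}$. If $\nabla V\cdot F+\eps|\nabla V|<0$ on $\cV(c)\setminus\cS_0^{-\eps}$, then $\cV(c)\subseteq\cR_\eps$.
\end{lemma}
\begin{proof}
(i) True trajectories are $\eps$-trajectories, which gives the inclusion. For $x\in\cR$, choose~$t$ with $\phi_t(x)$ in the interior of~$\cS_0$. By Gr\"onwall's inequality, every $\eps$-trajectory from~$x'$ stays within $(|x-x'|+\eps t)e^{Lt}$ of the trajectory of~$x$ up to time~$t$. Hence a neighborhood of~$x$ lies in~$\cR_\eps$ for all small~$\eps$, and compactness gives the claim.

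(ii) The set $\cV(c)\setminus\cS_0^{-\eps}$ is compact. In a neighborhood of it, $V$ therefore decreases at a uniform rate along all $\eps$-trajectories. Those that start in~$\cV(c)$ remain there until they enter~$\cS_0^{-\eps}$, and they do so within a bounded time.
\end{proof}

The target in~\cite{B16} is a level set on which $\dot V$ is negative by a margin outside~$\cS_0$. By~(ii), $\cR_\eps$ contains such level sets for all choices of~$V$ at once, up to a $V$-dependent factor in the margin and a strip of width~$\eps$ along the boundary of~$\cX$.

\section{Gaussian Processes (GPs)}\label{sec:gp}

We need two consequences of Assumption~\ref{as:rkhs}. Suppose that we have measured at $z_1,\dots,z_n\in\cX$. Let $K_n=[k(z_i,z_l)]_{i,l}$ and $k_n(x)=[k(z_i,x)]_i$, and collect the $j$th components of the measurements in~$Y_{n,j}$. The GP posterior mean and variance and the information capacity are
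\begin{gather*}
\mu_{n,j}(x)=k_n(x)^\top(K_n+\sigma^2I)^{-1}Y_{n,j},\qquad
\sigma_n^2(x)=k(x,x)-k_n(x)^\top(K_n+\sigma^2I)^{-1}k_n(x),\\
\gamma_n=\sup_{z_1,\dots,z_n\in\cX}\tfrac12\log\det(I+\sigma^{-2}K_n).
\end{gather*}

\begin{lemma}\label{lem:gp}
Let $\beta_n^{1/2}=B_g+\sqrt{2\gamma_n+2\log(q/\delta)}$. With probability at least $1-\delta$, we have $|g_j(x)-\mu_{n,j}(x)|\le\beta_n^{1/2}\sigma_n(x)$ for all $n\ge0$, all~$j$, and all $x\in\cX$. Moreover, it always holds that $\sum_{i\le n}\sigma_{i-1}^2(z_i)\le2\gamma_n/\log(1+\sigma^{-2})$.
\end{lemma}
\begin{proof}
For the first claim, apply \cite[Theorem 3.11]{AY} to each component. For the second, see \cite[Lemmas 5.3 and 5.4]{Srinivas}.
\end{proof}

The second consequence concerns the Mat\'ern kernel of smoothness~$\nu$. Its RKHS is the Sobolev space $H^m(\R^q)$, $m=\nu+q/2$, with an equivalent norm~\cite[Ch.~10]{Wendland}. Throughout, $C$ and~$c$ denote positive constants that depend only on $q,k,B_g,L,\sigma$ and may change from line to line. A \emph{dyadic cube} is a set $Q=w(a+[0,1)^q)$ with $a\in\mathbb Z^q$ and side $w=w_Q\in\{1,\frac12,\frac14,\dots\}$. We write $3Q$ for the closed concentric cube of side~$3w$, and $|g|_Q$ for the Sobolev seminorm of order~$m$ on~$3Q$ (the Slobodeckij seminorm if $m$ is not an integer).

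\begin{lemma}\label{lem:poly}
Let $k$ be a Mat\'ern kernel. For each dyadic cube~$Q$ there is an $\R^q$-valued polynomial~$P_Q$ of degree less than~$m$ with $\sup_{3Q}|g-P_Q|\le Cw_Q^{\nu}|g|_Q$. The sum of $|g|_Q^2$ over all dyadic cubes of any one side length is at most~$C$.
\end{lemma}
\begin{proof}
On a fixed cube, the $H^m$ distance of a function from the polynomials of degree less than~$m$ is at most a constant times its seminorm~\cite{DS}, and $H^m$ embeds in the continuous functions because $m>q/2$. Rescaling gives the factor $w_Q^{m-q/2}=w_Q^\nu$. The second claim holds because the cubes~$3Q$ of one side length have bounded overlap.
\end{proof}

\section{Stability Along Trajectories}\label{sec:cert}

In this section, we certify states by simulating a learned model for a short time. Fix $0<T\le1/(4L)$ and set
\[
\tau=\eps T/8,\qquad \cX_\tau=\cX\cap(2\tau/\sqrt q)\,\mathbb Z^q .
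\]
Then $\eps\ge32\tau$ and $e^{LT}\le3/2$. The lattice point $[x]_\tau$ nearest to~$x$ is within distance~$\tau$ of~$x$.

A \emph{model} $(\hat g,\cD)$ consists of a Lipschitz map $\hat g\colon\R^q\to\R^q$, with any Lipschitz constant, and a set~$\cD$ on which we trust it. Let $\hat\phi_t$ be the flow of $f+\hat g$. The model is \emph{calibrated} if, for all~$x$ and all $t\in[0,T]$,
\begin{equation}\label{eq:cal}
\hat\phi_{[0,t]}(x)\subseteq\cD^{+6\tau}\quad\Longrightarrow\quad|\hat\phi_t(x)-\phi_t(x)|\le\tau .
\end{equation}
This does not require $\hat g$ to be within~$\eps$ of~$g$.

To \emph{expand} a set~$\cS$ with a model, we add to it the ball $B(z,\tau)$ around any $z\in\cX_\tau$ such that, for some $t\in[0,T]$,
\begin{equation}\label{eq:rule}
\hat\phi_{[0,t]}(z)\subseteq\cD^{+6\tau}\cap\cX^{-3\tau}\quad\text{and}\quad B(\hat\phi_t(z),3\tau)\subseteq\cS .
\end{equation}
We repeat this until the set stops changing, which happens because $\cX_\tau$ is finite.

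\begin{lemma}\label{lem:sound}
Expanding a subset of~$\cR$ with a calibrated model gives a subset of~$\cR$.
\end{lemma}
\begin{proof}
Let $\cS\subseteq\cR$, let $z$ satisfy~\eqref{eq:rule}, and let $x\in B(z,\tau)$. For $s\le t$ we have $|\phi_s(x)-\hat\phi_s(z)|\le e^{LT}\tau+\tau\le3\tau$. Thus $\phi_{[0,t]}(x)\subseteq\cX$ and $\phi_t(x)\in\cS$, so $x\in\cR$.
\end{proof}

The next lemma makes safe exploration possible. It shows that a model that is trusted on the states certified so far cannot stop short of~$\cR_\eps$.

\begin{lemma}\label{lem:complete}
Let $(\hat g,\cD)$ be calibrated, and suppose that expansion leaves $\cS\supseteq\cS_0$ unchanged. If $(\cX_\tau\cap\cS)\setminus\cS_0^{-\eps}\subseteq\cD$, then $\cR_\eps\subseteq\cS$.
\end{lemma}
\begin{proof}
Concatenating $\eps$-trajectories gives the following fact.

$(*)$ If an $\eps$-trajectory~$y$ from $x\in\cK(t)$ avoids $\cS_0^{-\eps}$ on $[0,s]$, then $s<t$, $y([0,s])\subseteq\cX^{-\eps}$, and $y(s)\in\cK(t-s)$.

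Put $d(x)=\dist(x,\R^q\setminus\cS_0)$ and $\Delta=\min\{T,\tau/(2\sqrt qL)\}$. Since $|F(x)|\le L|x|$, a true trajectory that starts in~$\cX$ moves by at most~$\tau$ within time~$\Delta$. We prove by induction on~$j$ that
\[
B([x]_\tau,\tau)\subseteq\cS\quad\text{for all }x\in\cK(j\Delta).
\]
This implies the lemma, because the ball contains~$x$. If $d(x)\ge7\tau$, the ball lies in~$\cS_0$. This covers $j=0$.

Now let $x\in\cK((j+1)\Delta)$ with $d(x)<7\tau$, and put $z=[x]_\tau\in\cX_\tau$. Let $t$ be the first time in $[0,T]$ with $d(\phi_t(x))=7\tau$, and let $t=T$ if there is none. We verify~\eqref{eq:rule} for $z$ and~$t$.

By~$(*)$, the trajectory of~$x$ lies in~$\cX^{-\eps}$ on $[0,t]$. Hence it satisfies $d\le8\tau$ on $[0,t+\Delta]$, and $(*)$ gives $\phi_{s+\Delta}(x)\in\cK(j\Delta)$ for each $s\le t$. The lattice point nearest to $\phi_{s+\Delta}(x)$ lies in $\cX_\tau\cap\cS$ by induction and has $d\le9\tau<\eps$, so it belongs to~$\cD$. Therefore $\phi_s(x)\in\cD^{+2\tau}$ and $\phi_s(z)\in\cD^{+4\tau}$ for $s\le t$. As long as $\hat\phi_s(z)$ has stayed in~$\cD^{+6\tau}$, calibration places it in~$\cD^{+5\tau}$. By continuity, it stays there on all of $[0,t]$. Consequently $|\hat\phi_s(z)-\phi_s(x)|\le3\tau$ on $[0,t]$, and the first part of~\eqref{eq:rule} holds.

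For the second part, it suffices to show that $B(\phi_t(x),6\tau)\subseteq\cS$. If $d(\phi_t(x))=7\tau$, this ball lies in~$\cS_0$. Otherwise $t=T$. For $|u|\le6\tau$, the curve $y(s)=\phi_s(x)+su/T$ satisfies on $[0,T]$
\[
|\dot y-F(y)|\le6\tau/T+6L\tau\le\eps,\qquad d(y(s))\le13\tau<\eps .
\]
By~$(*)$ and $T\ge\Delta$, its endpoint $\phi_T(x)+u$ lies in $\cK(j\Delta)\subseteq\cS$.
\end{proof}

\section{Active Learning}\label{sec:active}

Lemma~\ref{lem:complete} suggests measuring at any certified grid point at which the model is not yet trusted, and stopping when there is none. This is Algorithm~\ref{alg}. A sampling rule of this kind was used for unknown constraints in~\cite{P24}, and the counting step in the next proof is taken from there.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Safe exploration of the robust ROA}\label{alg}
\KwIn{safe set $\cS_0$, margin $\eps$, time step $T$, initial model $(\hat g_0,\cD_0)$}
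\For{$n=1,2,\dots$}{
$\cS_n\gets$ expansion of $\cS_{n-1}$ with $(\hat g_{n-1},\cD_{n-1})$\;
$W_n\gets(\cX_\tau\cap\cS_n)\setminus(\cS_0^{-\eps}\cup\cD_{n-1})$\;
\lIf{$W_n=\emptyset$}{\Return $\cS_n$}
$z_n\gets$ first element of $W_n$ in a fixed order\;
Compute $(\hat g_n,\cD_n)$, taking new measurements only in $\{z_1,\dots,z_n\}$\;
}
\end{algorithm}

For a general kernel, we choose $T=1/(25\sqrt qL)$, measure once at~$z_n$, and use
\begin{equation}\label{eq:gpmodel}
\cD_n=\{z\in\cX_\tau\mid\beta_n^{1/2}\sigma_n(z)\le L\tau\},\qquad
\hat g_{n,j}(x)=\min_{z\in\cD_n}\big(\mu_{n,j}(z)+L|x-z|\big),
\end{equation}
with $\hat g_n=0$ if $\cD_n$ is empty.

\begin{theorem}\label{thm:gp}
Let Assumptions \ref{as:rkhs}--\ref{as:noise} hold, let $\eps>0$ and $\delta\in(0,1)$, and let the positive integer~$n^*$ satisfy
\[
\frac{n^*}{\beta_{n^*}\gamma_{n^*}}\ge\frac{8\cdot10^4\,q}{\eps^2\log(1+\sigma^{-2})}.
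\]
With probability at least $1-\delta$, Algorithm~\ref{alg} with the model~\eqref{eq:gpmodel} satisfies $\cS_n\subseteq\cR$ for all~$n$, takes fewer than~$n^*$ measurements, and returns a set that contains~$\cR_\eps$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:gp}. Then $|\mu_{n,j}-g_j|\le L\tau$ on~$\cD_n$, so $-L\tau\le\hat g_{n,j}-g_j\le13L\tau$ on~$\cD_n^{+6\tau}$. By Gr\"onwall's inequality, the error in~\eqref{eq:cal} is at most $13\sqrt qL\tau Te^{LT}\le\tau$. All models are thus calibrated, and Lemmas \ref{lem:sound} and~\ref{lem:complete} give the two inclusions. If $n$ measurements are taken, then $z_i\notin\cD_{i-1}$ for all $i\le n$, so that
\[
n(L\tau)^2<\beta_n\sum_{i\le n}\sigma_{i-1}^2(z_i)\le\frac{2\beta_n\gamma_n}{\log(1+\sigma^{-2})}.
\]
Since $L\tau=\eps/(200\sqrt q)$, this is impossible for $n=n^*$.
\end{proof}

\section{Optimal Rates for Mat\'ern Kernels}\label{sec:matern}

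The model~\eqref{eq:gpmodel} still learns~$g$ to accuracy~$\eps$ at every state. From now on, $k$ is a Mat\'ern kernel with $\nu>1$, and we use the weaker requirement~\eqref{eq:cal} to save measurements. Define
\[
p=\frac{2\nu+q}{2\nu+1},\qquad w_\eps(x)=\Big(\eps^2\big(|F(x)|+\eps^{1/\nu}\big)\Big)^{1/(2\nu+1)} .
\]
The following heuristic motivates~$w_\eps$. On a cell of side~$w$, about $w^{-2\nu}$ measurements give an error of order~$w^\nu$. A fast trajectory crosses $|F|/w$ cells per unit time. If their errors add in quadrature, the total is $w^\nu\sqrt{w/|F|}$, which is about~$\eps$ for $w=w_\eps$.

Safety creates two obstacles. We cannot spread measurements over a cell, since only a sliver of it may be certified. Moreover, the noise in one cell determines where we may measure in another, so refitting the model could bias it. We therefore fix the estimate at each state the first time that it can be made, and we compute it from fresh data.

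Let $\Lambda=\log(1/\eps)$ and
\begin{equation}\label{eq:par}
T=\frac1\Lambda,\qquad \eta=\frac{\tau}{\Lambda^4},\qquad
\bar v(w)=\frac{w^{2\nu+1}}{\eta^2},\qquad M_w=\big\lceil\Lambda^2\log(1/\delta)\,w^{-2\nu}\big\rceil .
\end{equation}
Starting from $\hat g_0=0$ and $\cD_0=\emptyset$, round~$n$ updates the model in three steps.

\textit{1) Cell.} Go through the dyadic cubes that contain~$z_n$ in order of decreasing side~$w$. Each cube is labeled once, when it is first met. If $w\le\eta^{1/\nu}$, it is a \emph{leaf}. Otherwise, we test it by averaging $M_w$ new measurements at~$z_n$. It is a leaf if the average~$\bar y$ satisfies
\[
|f(z_n)+\bar y|\ge(2+2\sqrt qL)\,\bar v(w),
\]
and it is \emph{split} if not. Stop at the first leaf, and call it~$Q_n$. Distinct leaves are disjoint.

\textit{2) Design.} Let $Q=Q_n$ have center~$x_Q$ and side~$w$. The feature vector $\psi(x)$ has the entries~$1$ and $w\,((x-x_Q)/w)^\alpha$ for all multi-indices with $1\le|\alpha|<m$. Put
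\begin{gather*}
Z_n=\{z_i\mid i\le n,\ Q_i=Q\},\qquad G_n=\tau^2I+\sum_{z\in Z_n}\psi(z)\psi(z)^\top,\\
E_n=\{x\in Q\mid\psi(x)^\top G_n^{-1}\psi(x)\le1\},\qquad \cD_n=\cD_{n-1}\cup E_n .
\end{gather*}
Let $\theta_n$ be the indicator of $E_n^{+13\tau/2}$ convolved with a standard mollifier of radius~$\tau/2$. It equals~$1$ on~$E_n^{+6\tau}$ and is supported in~$E_n^{+7\tau}$. Define the weights
\[
\chi_n=\theta_n\prod_{i<n}(1-\theta_i),\qquad h_{n,z}(x)=\chi_n(x)\,\psi(z)^\top G_n^{-1}\psi(x).
\]

\textit{3) Fit.} At each $z\in Z_n$, take $M_w$ new measurements, with average~$\bar y_{n,z}$. Set
\begin{equation}\label{eq:fit}
\hat g_n=\hat g_{n-1}+\sum_{z\in Z_n}h_{n,z}\,\bar y_{n,z}.
\end{equation}

The cost of this procedure is governed by the integral
\[
\cI_\eps=\int_{\cU_\eps}\Big(\eps^2\big(|F(x)|+\eps^{1/\nu}\big)\Big)^{-p}dx,\qquad
\cU_\eps=\big\{x\in[-1,1]^q\mid\dist(x,\cR\setminus\cS_0^{-\eps})\le w_\eps(x)\big\},
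\]
which the algorithm does not need to know.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:rkhs}--\ref{as:noise} hold for a Mat\'ern kernel with $\nu>1$. There are $C,\eps_0>0$, depending only on $q,k,B_g,L,\sigma$, such that for $0<\eps\le\eps_0$ and $0<\delta\le1/4$, Algorithm~\ref{alg} with the model \eqref{eq:par}--\eqref{eq:fit} has all of the following properties with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\cS_n\subseteq\cR$ for all~$n$, so that every measurement is taken in the true ROA;
\item[(ii)] it stops and returns a set that contains~$\cR_\eps$;
\item[(iii)] it takes at most $C\,\cI_\eps\log(1/\delta)\log^{14+5q/\nu}(1/\eps)$ measurements.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The theorem makes no assumption on the shape of~$\cR$ or on the dynamics at its boundary. The integral is easy to bound.

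\begin{corollary}\label{cor}
(i) If $|F|+\eps^{1/\nu}\ge v$ on $\cR\setminus\cS_0^{-\eps}$, then $\cI_\eps\le C(\eps^2v)^{-p}$. In particular, $\cI_\eps\le C\eps^{-2-q/\nu}$ for every system.
(ii) Let $q\ge2$, and suppose that $F$ has an invertible Jacobian at each of its zeros in $[-1,1]^q$. Then $C_F=\int_{[-1,1]^q}|F|^{-p}$ is finite, and $\cI_\eps\le C_F\,\eps^{-2-(q-1)/(\nu+1/2)}$.
\end{corollary}
\begin{proof}
(i) We have $w_\eps\le|F|+\eps^{1/\nu}$. By Lipschitz continuity, $v\le(1+L)(|F|+\eps^{1/\nu})$ on~$\cU_\eps$. The choice $v=\eps^{1/\nu}$ is always allowed. (ii) The zeros are isolated and hence finite in number, and $|F|$ grows at least linearly near each of them. Since $p<q$, the integral converges. Finally, $2p=2+(q-1)/(\nu+1/2)$.
\end{proof}

These rates cannot be improved, even if the safety requirement is dropped.

\begin{theorem}\label{thm:lower}
Fix $q$, a Mat\'ern kernel with $\nu>1$, and $B_g,\sigma>0$, and let the noise be independent $\mathcal N(0,\sigma^2I)$. There are $L,c_0,c_1,\eps_1>0$ with the following property. Let $\eps\le\eps_1$ and $\delta\le1/4$, and suppose that
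\[
\text{(a) } v=\eps^{1/\nu},\qquad\text{or (b) } q=2\text{ and } v=1,\qquad\text{or (c) } q\ge3\text{ and } \eps^{1/\nu}\le v\le1 .
\]
Then there are $\cX$, $\cS_0$, and~$f$ for which the following holds. Let $\mathcal G$ be the class of all~$g$ such that Assumptions \ref{as:rkhs}--\ref{as:seed} are satisfied and $|F|+\eps^{1/\nu}\ge c_0v$ on $\cX\setminus\cS_0^{-\eps}$. Then $0\in\mathcal G$. Any algorithm that, for each $g\in\mathcal G$, returns a set $\cS$ with $\cR_\eps\subseteq\cS\subseteq\cR$ with probability at least $1-\delta$ takes at least
\[
c_1\,(\eps^2v)^{-p}\log(1/\delta)
\]
measurements in expectation when $g=0$. This holds even if it may measure anywhere.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On~$\mathcal G$, we may abort Algorithm~\ref{alg} once it exceeds the budget given by Theorem~\ref{thm:main} and Corollary~\ref{cor}(i). The minimax number of measurements on~$\mathcal G$ is therefore $(\eps^2v)^{-p}\log(1/\delta)$ up to powers of $\log(1/\eps)$, with or without the safety requirement. For $v=1$, all systems used in the proof have a single, nondegenerate equilibrium and satisfy $|F(x)|\ge c|x|$. Hence the exponent in Corollary~\ref{cor}(ii) is also optimal among bounds that are uniform over systems with bounded~$C_F$.

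\section{Discussion}

For Mat\'ern kernels, the standard bound on~$\gamma_n$ is $n^{q/(2\nu+q)}$ up to logarithms~\cite{Vakili}. Even without the grid factor, \eqref{eq:old} then asks for $\eps^{-2(2\nu+q)/(2\nu-q)}$ measurements, and it gives no guarantee if $2\nu\le q$. Theorem~\ref{thm:main} applies for all $\nu>1$ in every dimension.

The margin need not be fixed in advance. We can run the algorithm with $(2^{-j}\eps_0,2^{-j}\delta)$ for $j=1,2,\dots$. By Lemma~\ref{lem:baseline}(i), with probability at least $1-\delta$, all measurements are safe and the union of the returned sets is exactly~$\cR$.

We keep two idealizations from~\cite{B16}: derivatives can be measured, and the system can be brought safely to any certified state. We also assume that the condition~\eqref{eq:rule} on the learned model is evaluated exactly, and the grid makes the computation exponential in~$q$. We have not optimized the logarithmic factors or the threshold~$\eps_0$, which is very small. Our optimality claims are minimax statements for Mat\'ern kernels, so individual systems can be easier. For $q\le2$, they cover only the speeds listed in Theorem~\ref{thm:lower}.

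\section{Example}

We illustrate the gain on a lightly damped oscillator,
\[
f(x)=(x_2,-x_1)-10\eps x,\qquad \cX=\{|x|<1\},\qquad \cS_0=\{|x|<1/4\}.
\]
Suppose that $g=0$, which the learner does not know. By Lemma~\ref{lem:baseline}(ii), $\cR_\eps$ contains the disk of radius~$3/4$ for small~$\eps$. Since $|F(x)|\ge|x|$, Algorithm~\ref{alg} certifies this disk with $\tilde O(\eps^{-2-2/(2\nu+1)})$ measurements.

The approach of~\cite{B16} would verify that the energy $V=|x|^2$ has $\dot V<0$ on $\{1/4\le|x|\le3/4\}$. Each perturbation from case~(a) of Appendix~\ref{app:lower} makes $\dot V$ vanish at a point of this annulus. By the argument given there, any test of this inequality with error probability at most $1/4$ needs $c\,\eps^{-2-2/\nu}$ measurements under Gaussian noise, whatever estimator it uses.

For $\nu=5/2$, the exponent of~$1/\eps$ is $14/3$ for~\eqref{eq:old} without the grid factor, at least $14/5$ for any test of the energy inequality, and $7/3$ for Algorithm~\ref{alg}. The last value is optimal, since this oscillator is case~(b) of Theorem~\ref{thm:lower}.

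\section{Conclusion}

We showed that the entire ROA of an uncertain, nonlinear system can be learned from the inside, without a Lyapunov function. For Mat\'ern kernels, certifying trajectories rather than pointwise inequalities attains the minimax number of measurements up to logarithmic factors, and safety costs at most these factors. Whether a similar gain is available for general kernels remains open.

\begin{thebibliography}{99}
\bibitem{B16} F.~Berkenkamp, R.~Moriconi, A.~P. Schoellig, and A.~Krause, ``Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes,'' in \emph{Proc. IEEE CDC}, 2016, pp. 4661--4666. Extended version: arXiv:1603.04915.
\bibitem{Sui} Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause, ``Safe exploration for optimization with Gaussian processes,'' in \emph{Proc. ICML}, 2015.
\bibitem{B17} F.~Berkenkamp, M.~Turchetta, A.~P. Schoellig, and A.~Krause, ``Safe model-based reinforcement learning with stability guarantees,'' in \emph{Proc. NeurIPS}, 2017.
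\bibitem{Richards} S.~M. Richards, F.~Berkenkamp, and A.~Krause, ``The Lyapunov neural network: Adaptive stability certification for safe learning of dynamical systems,'' in \emph{Proc. CoRL}, 2018.
\bibitem{Devonport} A.~Devonport, H.~Yin, and M.~Arcak, ``Bayesian safe learning and control with sum-of-squares analysis and polynomial kernels,'' arXiv:2004.00662, 2020.
\bibitem{Giesl} P.~Giesl, B.~Hamzi, M.~Rasmussen, and K.~N. Webster, ``Approximation of Lyapunov functions from noisy data,'' arXiv:1601.01568, 2016.
\bibitem{Siegelmann} R.~Siegelmann, F.~Paganini, and E.~Mallada, ``Stability analysis and data-driven verification via recurrent Lyapunov functions,'' arXiv:2608.26447, 2026.
\bibitem{P24} M.~Prajapat, J.~K\"ohler, M.~Turchetta, A.~Krause, and M.~N. Zeilinger, ``Safe guaranteed exploration for non-linear systems,'' arXiv:2402.06562, 2024.
\bibitem{P25} M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.
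\bibitem{Vignola} L.~Vignola, B.~D. Lee, M.~Prajapat, M.~Wendl, M.~Zeilinger, A.~Krause, and Y.~As, ``Sampling-based safe reinforcement learning,'' arXiv:2605.19469, 2026.
\bibitem{Camilli} F.~Camilli, L.~Gr\"une, and F.~Wirth, ``A generalization of Zubov's method to perturbed systems,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
\bibitem{Gruene} L.~Gr\"une, \emph{Asymptotic Behavior of Dynamical and Control Systems under Perturbation and Discretization}. Springer, 2002.
\bibitem{KSC} V.~Koltchinskii, L.~Sakhanenko, and S.~Cai, ``Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{Chang} X.~Chang, Q.~Hu, and C.~Mostajeran, ``Sampling design and confidence tubes for integral curves on Riemannian manifolds,'' arXiv:2611.00771, 2026.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
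\bibitem{Yin} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari, ``Efficient local planning with linear function approximation,'' in \emph{Proc. ALT}, 2022.
\bibitem{Davie} A.~M. Davie, ``Uniqueness of solutions of stochastic differential equations,'' \emph{Int. Math. Res. Not.}, 2007.
\bibitem{CG} R.~Catellier and M.~Gubinelli, ``Averaging along irregular curves and regularisation of ODEs,'' \emph{Stochastic Process. Appl.}, vol.~126, 2016.
\bibitem{Scarlett} J.~Scarlett, I.~Bogunovic, and V.~Cevher, ``Lower bounds on regret for noisy Gaussian process bandit optimization,'' in \emph{Proc. COLT}, 2017.
\bibitem{AY} Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized control problems,'' Ph.D. thesis, University of Alberta, 2013.
\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010. arXiv:0912.3995.
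\bibitem{Wendland} H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem{DS} T.~Dupont and R.~Scott, ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Math. Comp.}, vol.~34, pp. 441--463, 1980.
\bibitem{Vakili} S.~Vakili, K.~Khezeli, and V.~Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\end{thebibliography}

\appendices

\section{Full Exploration Proof}\label{app:upper}

We first collect deterministic properties of the estimator, then bound its noise along true trajectories, and finally pass to the trajectories of the model. Throughout, $\eps$ is below a threshold that depends only on $q,k,B_g,L,\sigma$. In particular, $T\le1/(4L)$. Recall that $\tau=\eps/(8\Lambda)$ and $\eta=\eps/(8\Lambda^5)$.

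Every labeled cube has side $w>\eta^{1/\nu}/2\ge8\tau$, where we use $\nu>1$. Thus $Q^{+8\tau}\subseteq3Q$, at most $C\Lambda$ side lengths occur, and each point lies in~$3Q$ for at most $C\Lambda$ leaves~$Q$. All sums over~$Q$ below run over the leaves. By Lemma~\ref{lem:poly}, $\sum_Q|g|_Q^2\le C\Lambda$.

We write $\hat g_n=g+b_n+\xi_n$, with bias and noise
\[
b_n=\sum_{i\le n}\sum_{z\in Z_i}h_{i,z}\,g(z)-g,\qquad
\xi_n=\sum_{i\le n}\sum_{z\in Z_i}h_{i,z}\,\big(\bar y_{i,z}-g(z)\big).
\]

\begin{lemma}\label{lem:design}
The following hold for every realization of the noise.
\begin{enumerate}
\item[(i)] There are at most $|\cX_\tau|\le\eps^{-C}$ model updates, and at most $C\Lambda$ of them use any one leaf.
\item[(ii)] The weight $h_{n,z}$ is supported in~$Q_n^{+7\tau}$, and $|\partial^\alpha h_{n,z}|\le C(\Lambda^2/\tau)^{|\alpha|}$ for $|\alpha|\le2$.
\item[(iii)] For $x\in\cD_n^{+6\tau}$, we have $|b_n(x)|^2\le C\tau^2+C\Lambda^2\sum_{Q:\,x\in Q^{+7\tau}}w_Q^{2\nu}|g|_Q^2$.
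\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $G_n\succeq\psi(z)\psi(z)^\top$ for $z\in Z_n$, we have $Z_n\subseteq E_n\subseteq\cD_n$. Hence no grid point is selected twice. If $i<n$ are consecutive rounds that use the same leaf, then $z_n\notin E_i$, and so
\[
\det G_n=\big(1+\psi(z_n)^\top G_i^{-1}\psi(z_n)\big)\det G_i>2\det G_i .
\]
These matrices have constant dimension and eigenvalues in $[\tau^2,C|\cX_\tau|]$. The determinant can therefore double at most $C\Lambda$ times.

(ii) Let $Q=Q_n$, $\|u\|_n^2=u^\top G_n^{-1}u\le|u|^2/\tau^2$, and $a_z(x)=\psi(z)^\top G_n^{-1}\psi(x)$. On~$3Q$, the first derivatives of~$\psi$ are bounded by~$C$ and the second derivatives by $C/w_Q\le C/\tau$. As $\|\psi\|_n\le1$ on~$E_n$, it follows that $\|\psi\|_n\le C$ on~$E_n^{+7\tau}$. On this set, the Cauchy--Schwarz inequality gives
\[
|\partial^\alpha a_z|\le\|\psi(z)\|_n\|\partial^\alpha\psi\|_n\le C\tau^{-|\alpha|},\qquad|\alpha|\le2 .
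\]
The cutoffs satisfy $0\le\theta_i\le1$ and $|\partial^\alpha\theta_i|\le C\tau^{-|\alpha|}$. By~(i), each point lies in the support of at most $C\Lambda^2$ of them. The product rule gives $|\partial^\alpha\chi_n|\le C(\Lambda^2/\tau)^{|\alpha|}$, and then the claim for $h_{n,z}=\chi_na_z$.

(iii) By Lemma~\ref{lem:poly} and Lipschitz continuity, $|P_Q-g(x_Q)|\le Cw_Q$ on~$3Q$. Since all norms on polynomials of bounded degree are equivalent, the coefficients of $P_Q-g(x_Q)$ in the variable $(x-x_Q)/w_Q$ are at most~$Cw_Q$. Thus $P_Q=\Theta\psi$ for a matrix with $\|\Theta\|\le C$. For $x\in E_n^{+7\tau}$,
\[
\Big|\psi(x)-\sum_{z\in Z_n}a_z(x)\psi(z)\Big|=|\tau^2G_n^{-1}\psi(x)|\le\tau\|\psi(x)\|_n\le C\tau ,
\]
and $\sum_z|a_z(x)|\le C\Lambda$. Writing $g=P_Q+(g-P_Q)$, we obtain
\[
\Big|\sum_{z\in Z_n}a_z(x)g(z)-g(x)\Big|\le C\tau+C\Lambda w_Q^\nu|g|_Q .
\]
On~$\cD_n^{+6\tau}$ we have $\sum_{i\le n}\chi_i=1-\prod_{i\le n}(1-\theta_i)=1$. There, $b_n(x)$ is a convex combination of such errors over the rounds~$i$ with $x\in E_i^{+7\tau}$, which proves the claim.
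\end{proof}

Let $\cE$ be the event that every average of $M_w$ measurements, in Step~1 or Step~3, is within~$w$ of the true value of~$g$. There are at most $\eps^{-C}$ averages, and the location and size of each are fixed before its measurements are taken. Since $M_ww^2\ge\Lambda^2\log(1/\delta)$, each fails with probability at most $2q\exp(-\Lambda^2\log(1/\delta)/(2q\sigma^2))$. Hence $\Pr(\cE)\ge1-\delta/2$ for small~$\eps$, uniformly in $\delta\le1/4$.

\begin{lemma}\label{lem:cells}
On~$\cE$, every leaf~$Q$ satisfies the following.
\begin{enumerate}
\item[(i)] $w_Q\le w_\eta(x)\le Cw_Q$ for all $x\in Q$, where $w_\eta$ is $w_\eps$ with $\eta$ in place of~$\eps$.
\item[(ii)] During $[0,T]$, any trajectory of~\eqref{eq:ode} spends time at most $C\eta^2w_Q^{-2\nu}$ in~$3Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
A tested cube~$Q'$ has side $w>\eta^{1/\nu}$, so $\bar v(w)\ge w>\eta^{1/\nu}$. The test estimates $|F(z_n)|$ to within~$w$, and $|F-F(z_n)|\le2\sqrt qLw$ on~$3Q'$. Hence $|F|\ge\bar v(w)$ on~$3Q'$ if $Q'$ is a leaf, and $|F|+\eta^{1/\nu}\le C\bar v(w)$ on~$Q'$ if it is split.

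(i) The claim is equivalent to $\bar v(w_Q)\le|F|+\eta^{1/\nu}\le C\bar v(w_Q)$ on~$Q$. We have shown the first inequality for tested leaves, and untested leaves have $\bar v(w_Q)\le\eta^{1/\nu}$. The second inequality is trivial if $w_Q=1$. Otherwise it holds because the parent of~$Q$ was split.

(ii) For an untested leaf, $\eta^2w_Q^{-2\nu}\ge1\ge T$. For a tested leaf, let $x_0\in3Q$ be a point that the trajectory visits during $[0,T]$. By Gr\"onwall's inequality,
\[
|F(\phi_s(x_0))-F(x_0)|\le(e^{LT}-1)|F(x_0)|\le|F(x_0)|/2\qquad\text{for }|s|\le T .
\]
The coordinate of the trajectory in the direction of $F(x_0)$ thus increases at rate at least $\bar v(w_Q)/2$ throughout $[0,T]$. The time in~$3Q$ is at most $6\sqrt q\,w_Q/\bar v(w_Q)=6\sqrt q\,\eta^2w_Q^{-2\nu}$.
\end{proof}

Next, we integrate the noise along shifted true trajectories. For given $n$ and~$x$, let
\[
\Xi_{s,t}(u)=\int_s^t\xi_n(\phi_r(x)+u)\,dr .
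\]
At each point, at most $C\Lambda^3$ terms of~$\xi_n$ are supported. On~$\cE$, Lemma~\ref{lem:design}(ii) therefore gives the crude bound
\begin{equation}\label{eq:crude}
|\partial^\alpha\xi_n|\le C\Lambda^7\tau^{-2}\le\eps^{-3},\qquad|\alpha|\le2 .
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$, the event~$\cE$ holds and, for all~$n$, $x\in[-2,2]^q$, $0\le s\le t\le T$, and $u,u'\in B(0,\tau)$,
\[
|\Xi_{s,t}(u)|\le C\tau\sqrt{t-s},\qquad
|\Xi_{s,t}(u)-\Xi_{s,t}(u')|\le C\Lambda^{-1}\sqrt{t-s}\,|u-u'| .
\]
\end{lemma}
\begin{proof}
We use the standard maximal inequality for exponential supermartingales. If the scalars~$\omega_l$ are conditionally $\sigma$-sub-Gaussian and the coefficients~$\kappa_l$ are predictable, then for all $A,\lambda>0$,
\begin{equation}\label{eq:ville}
\Pr\Big(\exists N\colon\ \Big|\sum_{l\le N}\kappa_l\omega_l\Big|\ge\sqrt{2A\lambda}\ \text{ and }\ \sigma^2\sum_{l\le N}\kappa_l^2\le A\Big)\le2e^{-\lambda}.
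\end{equation}

Fix $(x,u,s,t)$ with $s<t$, a multi-index with $|\alpha|\le1$, and one component of $\partial_u^\alpha\Xi_{s,t}(u)$. As $n$ grows, this is a running weighted sum of the individual noise variables. Measurements from Step~1 have coefficient zero. In Step~3 of round~$i$, each of the $M_w$ measurements at $z\in Z_i$ has the coefficient
\[
\frac1{M_w}\int_s^t\partial^\alpha h_{i,z}(\phi_r(x)+u)\,dr,\qquad w=w_{Q_i}.
\]
This coefficient is predictable, because the true flow is deterministic and $h_{i,z}$ is fixed before Step~3 and never changed.

Let $t_Q$ be the time that $\phi_r(x)$ spends in~$3Q$ during $[s,t]$. The integrand vanishes unless $\phi_r(x)\in Q_i^{+8\tau}\subseteq3Q_i$, so the integral is at most $C(\Lambda^2/\tau)^{|\alpha|}t_{Q_i}$ in absolute value. Each leaf contributes at most $C\Lambda^2$ pairs $(i,z)$. Moreover, $\sum_Qt_Q\le C\Lambda(t-s)$, and on~$\cE$ we have $t_Qw_Q^{2\nu}\le C\eta^2$ by Lemma~\ref{lem:cells}(ii). On~$\cE$, it follows that
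\[
\sigma^2\sum_l\kappa_l^2
\le C\Big(\frac{\Lambda^2}\tau\Big)^{2|\alpha|}\sum_Q\frac{\Lambda^2t_Q^2}{M_{w_Q}}
\le C\Big(\frac{\Lambda^2}\tau\Big)^{2|\alpha|}\frac{\Lambda\eta^2(t-s)}{\log(1/\delta)}=:A .
\]

Take an $\eps^{11}$-net, with at most $\eps^{-C}$ points, of the set of parameters $(x,u,s,t)$ with $t-s\ge\eps^{10}$. Apply~\eqref{eq:ville} to each net point, multi-index, and component, with $\lambda$ a large constant times $\Lambda\log(1/\delta)$. Outside an event of probability~$\delta/2$, on~$\cE$, we obtain at all net points and for all~$n$
\begin{equation}\label{eq:net}
|\partial_u^\alpha\Xi_{s,t}(u)|\le C(\Lambda^2/\tau)^{|\alpha|}\Lambda\eta\sqrt{t-s}.
\end{equation}
Moving to the nearest net point changes $t-s$ by a factor of at most two. By~\eqref{eq:crude}, it changes the left side by at most $C\eps^8\le C\eps^3\sqrt{t-s}$. If $t-s<\eps^{10}$, then \eqref{eq:crude} directly bounds the left side by $\eps^2\sqrt{t-s}$. Since $\eps^2\le\eta$, the bound~\eqref{eq:net} holds for all parameters. Substituting $\eta=\tau/\Lambda^4$ gives both claims.
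\end{proof}

The trajectories of the model depend on all the noise, so the martingale argument does not apply to them. Nor does Gr\"onwall's inequality help, since the Lipschitz constant of~$\xi_n$ may be large. We use a dyadic argument in the style of~\cite{Davie,CG} instead.

\begin{lemma}\label{lem:cal}
On the event of Lemma~\ref{lem:noise}, all models $(\hat g_n,\cD_n)$ are calibrated.
\end{lemma}
\begin{proof}
Suppose that $\hat\phi_{[0,t_1]}(x)\subseteq\cD_n^{+6\tau}$ with $0<t_1\le T$. Then $x\in[-2,2]^q$. Put $e(r)=\hat\phi_r(x)-\phi_r(x)$, and let $t_2\le t_1$ be maximal with $|e|\le\tau$ on $[0,t_2]$. Since $e$ is Lipschitz,
\[
H=\sup_{0\le s<t\le t_2}\frac{|e(t)-e(s)|}{\sqrt{t-s}}
\]
is finite, and $|e|\le H\sqrt T$ on $[0,t_2]$. For $0\le s<t\le t_2$,
\[
e(t)-e(s)=\int_s^t\big(F(\hat\phi_r(x))-F(\phi_r(x))\big)dr+\int_s^tb_n(\hat\phi_r(x))\,dr+\int_s^t\xi_n(\phi_r(x)+e(r))\,dr .
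\]
The first integral has norm at most $LH(t-s)$.

For the second, note that $\hat\phi_r(x)\in Q^{+7\tau}$ implies $\phi_r(x)\in3Q$. Lemmas \ref{lem:design}(iii) and~\ref{lem:cells}(ii) give
\[
\int_0^{t_2}|b_n(\hat\phi_r(x))|^2dr\le C\tau^2+C\Lambda^2\eta^2\sum_Q|g|_Q^2\le C\tau^2 .
\]
By the Cauchy--Schwarz inequality, the second integral has norm at most $C\tau\sqrt{t-s}$.

For the third, divide $[s,t]$ into $2^j$ equal intervals $[r_i,r_{i+1}]$ and set $\Sigma_j=\sum_i\Xi_{r_i,r_{i+1}}(e(r_i))$. Lemma~\ref{lem:noise} gives $|\Sigma_0|\le C\tau\sqrt{t-s}$. With $\ell=2^{-j-1}(t-s)$, the difference $\Sigma_{j+1}-\Sigma_j$ is a sum of $2^j$ terms of the form
\[
\Xi_{r+\ell,r+2\ell}(e(r+\ell))-\Xi_{r+\ell,r+2\ell}(e(r)),
\]
each of norm at most $C\Lambda^{-1}\sqrt\ell\cdot H\sqrt\ell$. Hence $|\Sigma_{j+1}-\Sigma_j|\le C\Lambda^{-1}H(t-s)$. We stop at $j^*=\lceil6\log_2(1/\eps)\rceil\le C\Lambda$. By~\eqref{eq:crude}, the third integral differs from~$\Sigma_{j^*}$ by at most $C\eps^{-3}2^{-j^*/2}H(t-s)\le CH(t-s)$. Its norm is therefore at most $C\tau\sqrt{t-s}+CH(t-s)$.

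Adding the three bounds and dividing by $\sqrt{t-s}$ yields $H\le C\tau+C\sqrt TH$. Since $T=1/\Lambda$ is small, we get $H\le C\tau$, and then $|e|\le C\tau\sqrt T\le\tau/2$ on $[0,t_2]$. By maximality, $t_2=t_1$, which proves~\eqref{eq:cal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm stops by Lemma~\ref{lem:design}(i). On the event of Lemma~\ref{lem:noise}, claims (i) and~(ii) follow from Lemmas \ref{lem:sound}, \ref{lem:complete}, and~\ref{lem:cal}.

For~(iii), Step~3 takes at most $C\Lambda^2M_{w_Q}$ measurements in a leaf~$Q$. Every tested cube contains a leaf, and each leaf lies in at most $C\Lambda$ tested cubes, whose tests cost at most $M_{w_Q}$ each. The total is thus at most $C\Lambda^4\log(1/\delta)\sum_Qw_Q^{-2\nu}$.

From the definition of~$w_\eps$,
\[
(\eta/\eps)^{1/\nu}w_\eps\le w_\eta\le(\eta/\eps)^{2/(2\nu+1)}w_\eps\le w_\eps/\sqrt q .
\]
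Each leaf contains a point $z_n\in\cR\setminus\cS_0^{-\eps}$. By Lemma~\ref{lem:cells}(i), its diameter is at most $w_\eps(x)$ for each of its points~$x$, so it lies in~$\cU_\eps$. As the leaves are disjoint, Lemma~\ref{lem:cells}(i) also gives
\[
\sum_Qw_Q^{-2\nu}=\sum_Q\int_Qw_Q^{-2\nu-q}\,dx\le C\int_{\cU_\eps}w_\eta(x)^{-2\nu-q}\,dx\le C(\eps/\eta)^{2+q/\nu}\,\cI_\eps .
\]
With $\eps/\eta=8\Lambda^5$, the claim follows.
\end{proof}

\section{Lower Bound Proof}\label{app:lower}

We construct a system that converges only because of a weak damping term. We then cancel this term on one of many small invariant sets, which the learner has to search for.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{The undamped system.} In each case, we choose a norm~$V$ with $|x|_\infty\le V(x)\le|x|$, a $C$-Lipschitz field~$f_0$ with $f_0(0)=0$, and a family of compact sets~$\Gamma$ that are invariant under~$f_0$. They have the following properties, with constants that depend only on~$q$.
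\begin{enumerate}
\item[(P1)] The directional derivative of~$V$ along~$f_0$ is nonpositive, and $|f_0|+\eps^{1/\nu}\ge cv$ on $\{V\ge1/5\}$.
\item[(P2)] The sets~$\Gamma$ lie in $\{1/2\le V\le3/4\}$, their union has volume at least~$c$, and $\operatorname{vol}(\Gamma^{+r})\le C(v+r)r^{q-1}$ for all $r>0$.
\item[(P3)] If $\dist(\Gamma,\Gamma')\le2r$, then $\Gamma'\subseteq\Gamma^{+5r}$.
\end{enumerate}

In case~(a), take $V=|x|$, $f_0=0$, and all single points with $1/2\le V\le3/4$. In case~(b), take $V=|x|$, $f_0(x)=Jx=(x_2,-x_1)$, and the circles around the origin with radii in $[1/2,3/4]$. The properties are immediate in both cases.

In case~(c), take $V=|x|_\infty$ and write $x=(x',x'')$ with $x'\in\R^2$. Let $\rho=v/100$, and consider the centers $a\in10\rho\,\mathbb Z^2$ with $|a|_\infty\le0.1$. There are at least $v^{-2}$ of them. Fix two Lipschitz functions with values in $[0,1]$. The first, $\zeta_1$, equals~$1$ on $[2,3]$ and vanishes outside $[1,4]$. The second, $\zeta_2$, equals~$1$ within $\ell_\infty$ distance $0.05$ of $(0.6,0,\dots,0)\in\R^{q-2}$ and vanishes beyond distance~$0.1$. The functions $\zeta_a(x)=\zeta_1(|x'-a|/\rho)\,\zeta_2(x'')$ have disjoint supports. Set
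\[
f_0(x)=-vx+\sum_a\zeta_a(x)\big[(J(x'-a),0)+vx\big].
\]
On the support of~$\zeta_a$, the bracket has size at most~$Cv$, while $\zeta_a$ is $(C/v)$-Lipschitz. Hence $f_0$ is $C$-Lipschitz. Outside the supports, $f_0=-vx$ and (P1) is clear. Near the support of~$\zeta_a$ we have $V=x_3$, and on it $x_3\ge1/2$ and the third component of~$f_0$ is $-(1-\zeta_a)vx_3\le0$. Moreover,
\[
|f_0|\ge\max\big\{(1-\zeta_a)v/2,\ \zeta_a\rho-(1-\zeta_a)\sqrt q\,v\big\}\ge cv
\]
there, which proves~(P1). The sets~$\Gamma$ are the circles on which $|x'-a|$ has a fixed value in $[2\rho,3\rho]$ and $x''$ has a fixed value with $\zeta_2(x'')=1$. They are invariant and satisfy~(P2). For two circles with the same~$a$, all points of one have the same distance from the other. Circles with different~$a$ are at least $4\rho$ apart and have diameter at most~$6\rho$. This gives~(P3).

\textit{The nominal system.} Let $f(x)=f_0(x)-10\eps x$, $\cX=\{V<1\}$, and $\cS_0=\{V<1/4\}$. For $g=0$, true trajectories satisfy $\dot V\le-10\eps V$, so $\cS_0\subseteq\cR$. Along $\eps$-trajectories, $\dot V\le-10\eps V+\eps\le-\eps$ almost everywhere while $V\ge1/5$. For $\eps<1/20$ we have $\{V\le1/5\}\subseteq\cS_0^{-\eps}$ and $\{V\le3/4\}\subseteq\cX^{-\eps}$. Therefore every~$\Gamma$ lies in~$\cR_\eps$ when $g=0$.

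\textit{The perturbations.} Let $w=C_1(\eps^2v)^{1/(2\nu+1)}$ for a constant $C_1\ge1$ chosen below. Then $\eps^{1/\nu}\le w\le C_1v$, and $w\le1/8$ for small~$\eps$. Mollification gives a function $0\le\varphi_\Gamma\le1$ that equals~$1$ on~$\Gamma$, is supported in~$\Gamma^{+w}$, and satisfies $|\partial^\alpha\varphi_\Gamma|\le Cw^{-|\alpha|}$ for $|\alpha|\le\lceil m\rceil$. Put
\[
g_\Gamma(x)=10\eps\,\varphi_\Gamma(x)\,x .
\]
By~(P2), $\|g_\Gamma\|_{H^j}^2\le C\eps^2w^{-2j}(v+w)w^{q-1}$ for $j=0$ and $j=\lceil m\rceil$. By interpolation, the same holds for $j=m$, so
\[
\|g_\Gamma\|_{H^m}^2\le C\eps^2(v+w)w^{-2\nu-1}\le C(1+C_1)C_1^{-2\nu-1},
\]
where $C$ does not depend on~$C_1$. We fix $C_1$ so large that Assumption~\ref{as:rkhs} holds. The Lipschitz constant of~$g_\Gamma$ is at most $C\eps/w\le C$, so Assumption~\ref{as:lip} holds with an~$L$ that depends only on~$q$. Assumption~\ref{as:seed} holds because $g_\Gamma=0$ on~$\cS_0$. Finally, for $g=0$ and $g=g_\Gamma$, we have $|F-f_0|\le10\sqrt q\,\eps\le\eps^{1/\nu}/2$ on~$\cX$ for small~$\eps$. By~(P1), all these functions belong to~$\mathcal G$ for a suitable~$c_0$.

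For $g=g_\Gamma$ we have $F=f_0$ on~$\Gamma$. Thus $\Gamma$ is invariant and disjoint from~$\cR$.

\textit{Counting measurements.} Choose a maximal collection $\Gamma_1,\dots,\Gamma_M$ with pairwise distances greater than~$2w$. The tubes~$\Gamma_i^{+w}$ are disjoint. By~(P3), the tubes~$\Gamma_i^{+5w}$ cover all sets of the family, so (P2) gives $M\ge c/(vw^{q-1})$.

Let $N_i$ be the number of measurements in~$\Gamma_i^{+w}$, and let $\mathbb E_0$ denote expectation for $g=0$. We may assume that the expected total number of measurements is finite. Fix $x_i\in\Gamma_i$. The event that the algorithm returns a set containing~$x_i$ has probability at least $1-\delta$ for $g=0$, and at most~$\delta$ for $g=g_{\Gamma_i}$. A measurement at~$x$ has Kullback--Leibler divergence $|g_{\Gamma_i}(x)|^2/(2\sigma^2)$ between the two systems. This is at most $C\eps^2$ in the tube and zero elsewhere. The chain rule and the data-processing inequality at a stopping time, as in \cite[Lemma~1]{KCG}, give
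\[
C\eps^2\,\mathbb E_0[N_i]\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta .
\]
Summing over~$i$, the expected number of measurements is at least
\[
\frac{c\log(1/\delta)}{\eps^2vw^{q-1}}\ge c_1(\eps^2v)^{-p}\log(1/\delta).\qedhere
\]
\end{proof}

\end{document}
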